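\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,url}
\newcommand{\problembox}[3]{\par\medskip\noindent\fbox{\parbox{0.97\columnwidth}{\textbf{#1}\\[2pt]\textbf{Input:} #2\\ \textbf{Output:} #3}}\par\medskip}
\newcommand{\MCBD}{\textup{MCBD}}
\newcommand{\inp}{\operatorname{in}}
\newcommand{\outp}{\operatorname{out}}
\newcommand{\fw}{\mathsf{f}}
\newcommand{\bk}{\mathsf{b}}
\newcommand{\stp}{{\dashv}}

\begin{document}
\title{Moving Beam Sensors to Deceive a Homotopy Monitor: Undecidable in General, Decidable from an Entrance on a Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Moving Beam Sensors to Deceive a Homotopy Monitor}
\institute{}
\maketitle

\begin{abstract}
We study an offline attack in which an agent moves the directed beam sensors of a monitoring system so that every tour in a regular deviation is reported as a tour in a regular allowed itinerary. The beams cut the environment into a single disk both before and after the attack. The system cancels backtracking, and thus judges a tour by its homotopy class.
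If tours start and end at an interior point, we prove that the existence of an attack is undecidable, even for a fixed planar floor with two obstacles, two beams, and a fixed deviation. If tours start and end on a wall, we compute the minimum cost of an attack in polynomial space, for every orientable environment and every itinerary given by a deterministic automaton.
The first result rests on a theorem about the free group of rank two: it is undecidable whether one rational subset has a conjugate, an automorphic image, or an endomorphic image inside another. The second shows that the same question is decidable for the action of braids.
\end{abstract}

\section{Introduction}

A security system often has to judge a visit from nothing more than a log of sensor events. Yu and LaValle~\cite{yu} asked when such a log agrees with the visitor's story, and Rahmani, Shell, and O'Kane~\cite{selection} asked which sensors suffice to detect every departure from an itinerary. Rahmani, Ahadi, and Fu~\cite{source} took the attacker's side. They seek a cheapest relabeling of events, fixed in advance, under which \emph{every} walk of a regular deviation looks like a walk of a regular itinerary. They prove this NP-hard and solve it by integer programming.

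Their motivating attacker works on the physical installation, but it only substitutes one event for another, so there are finitely many attacks to consider. An attacker who can handle the devices can also string a beam along a new route. There are then infinitely many attacks, and it is no longer clear that the security of an installation can be assessed at all.

In this paper, we study this question in the topological beam model of Tovar \emph{et al.}~\cite{tovar}. The beams cut the environment into a disk, before and after the attack, and they report the direction of each crossing. Unlike the system of~\cite{source}, ours cancels a crossing that is immediately undone. It therefore observes an element of a free group, and moving the beams applies an automorphism to that element. The answer depends on the entrance at which tours start and end.
\begin{itemize}
\item For an entrance in the interior, such as a staircase, the existence of an attack is undecidable. Two beams on a fixed planar floor and one fixed deviation suffice (Theorem~\ref{thr:interior}).
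\item For an entrance on a wall and an itinerary given by a deterministic automaton, the minimum cost of an attack can be computed in polynomial space (Theorem~\ref{thr:wall}).
\end{itemize}
The second result does not survive small gains in the attacker's power. Undecidability returns if the attacker also jams one sensor, or if it can instead make one sensor emit an arbitrary fixed word.

Algebraically, we ask whether some automorphism from a given group sends one rational subset of a free group into another. Whitehead~\cite{whitehead} solved the case of two single elements and the full automorphism group. Silva and Weil~\cite{silva} decide, in rank two, whether an automorphism sends a finite set into a rational set, or one finitely generated subgroup into another. The theorem of Diekert, Guti\'errez, and Hagenah~\cite{dgh} on equations with rational constraints decides whether some conjugate of a rational set \emph{meets} another. What is new here is the requirement, taken from~\cite{source}, that one attack work for all members of a regular set. Theorem~\ref{thr:group} shows that this makes the problem undecidable already in rank two, and already for conjugation.

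Our reduction starts from Conway's iterations~\cite{conway}. The idea of exposing an invalid computation by a repeated factor is known from word equations and regular expressions with variables~\cite{durnev,freydenberger}. Here we cannot require the two occurrences to be near each other, and we compensate by making the attack carry its own lookup table. Our algorithm uses the veering triangulations of Agol~\cite{agol}, in the flat form due to Gu\'eritaud~\cite{gueritaud}. Replacing a straight segment by a path of veering edges is an idea of Minsky and Taylor~\cite{minsky}. We prove the version for surfaces with walls that we need, and turn it into a finite search.

Section~\ref{sec:defn} formulates the problem and Section~\ref{sec:hard} proves it undecidable. For an entrance on a wall, Section~\ref{sec:verif} gives a local test of whether an attack is deceptive, and Section~\ref{sec:plan} derives the algorithm. Section~\ref{sec:case} treats three related attackers.

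\section{Preliminaries and Problem Formulation}
\label{sec:defn}
\subsection{Modeling the environment}

An \emph{environment} is a compact connected oriented surface $S$ with nonempty boundary, together with an \emph{entrance} $o\in S$. The boundary components are the \emph{walls}. The main example is a planar floor with obstacles. A \emph{tour} is a closed path at $o$. Let $Y$ be a set of $n\geq1$ sensors.

\begin{definition}[Layout]
A \emph{layout} assigns to each $y\in Y$ a \emph{beam}, which is a simple arc from wall to wall with a chosen crossing direction. The beams are pairwise disjoint and avoid $o$, and cutting $S$ along all of them leaves a single disk.
\end{definition}

Crossing beam $y$ produces the event $y$ or $y^{-1}$, according to the direction. We write $\alpha(\gamma)$ for the word produced by a path $\gamma$ under a layout $\alpha$. A word is \emph{reduced} if it has no factor $yy^{-1}$ or $y^{-1}y$. The system deletes such factors and obtains an element of the free group $F(Y)$. Since the beams cut $S$ into a disk, this defines an isomorphism $\alpha_*:\pi_1(S,o)\to F(Y)$; see~\cite{tovar}. A path produces a reduced word if its lift to the universal cover crosses no lifted beam twice.

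The \emph{type} of a layout is the cyclic order of the $2n$ beam sides around the disk, including the position of $o$ if it is on a wall. The type determines $(S,o,\alpha)$ up to orientation-preserving homeomorphism, and it is how they are given as input.

A subset of $F(Y)$ is \emph{rational} if it consists of the elements represented by the words of a regular language. We use Benois' theorem~\cite{benois}: from a nondeterministic finite automaton (NFA) for such a language one can compute, in polynomial time, an NFA accepting exactly the reduced words of the subset.

\subsection{Problem Description}

The \emph{deviation} is a rational set $D\subseteq F(Y)$ given by an NFA. It describes the agent's intended tours as seen by the installed layout $\alpha$. The \emph{itinerary} is the set $I$ of reduced words accepted by a given deterministic automaton (DFA).

\begin{definition}[Relocation]
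A \emph{relocation} is a second layout $\beta$ of the same sensors. Its \emph{alteration} is the automorphism $A=\beta_*\circ\alpha_*^{-1}$ of $F(Y)$. The relocation is \emph{deceptive} if $A(D)\subseteq I$. Given prices $c:Y\to\mathbb N\cup\{\infty\}$, its \emph{cost} is the sum of $c(y)$ over all $y$ with $A(y)\neq y$.
\end{definition}

\begin{example}
Let two beams join two obstacles to the outer wall. Exchanging the beams and routing one of them around the other obstacle gives $A(y_1)=y_1y_2y_1^{-1}$ and $A(y_2)=y_1$. Then $A(y_1^ky_2)=y_1y_2^k$, so the deviation $y_1^*y_2$ is disguised as the itinerary $y_1y_2^*$. No substitution of single events does this.
\end{example}

\problembox{Decision Problem: Minimum-cost beam deception (\MCBD)}
{An environment $(S,o)$ with a layout $\alpha$, a deviation $D$, an itinerary $I$, prices $c$, and a budget $l\in\mathbb N$.}
{Yes if some deceptive relocation costs at most $l$, and No otherwise.}

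\section{Undecidability of \MCBD}
\label{sec:hard}

We first recall the problem from which we reduce. Conway~\cite{conway} simulates every partial recursive function by iterating a map $g$ on the positive integers with $g(x)/x$ periodic. Applied to a function that is $0$ on an undecidable set and undefined elsewhere, his theorem gives fixed positive integers $q,\lambda_r,\kappa_r$ such that, for
\[
g(qt+r)=\lambda_rt+\kappa_r\qquad(1\le r\le q,\ t\geq0),
\]
the set $H=\{x\geq1\mid g^h(x)=1\text{ for some }h\geq1\}$ is undecidable.

The idea is to encode an orbit of $g$ in a conjugator $u$. If $u=p\,s\,\eta=p'\,s\,\eta'$, then
\[
u^{-1}(p'p^{-1})u=\eta'^{-1}\eta .
\]
Thus the deviation sees the left contexts of a repeated factor $s$, and the itinerary sees the right contexts. We use this to say that two steps with nearby inputs have nearby outputs. Together with congruences, which an automaton can check, this forces $u$ to contain a correct table of $g$ and an orbit that agrees with the table.

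Formally, let $\Sigma$ consist of a letter $a$, an end symbol $\stp$, and \emph{markers} $\fw_r,\bk_r$ for $1\le r\le q$. Each marker has an input and an output function:
\begin{align*}
\inp_{\fw_r}(t)&=qt+r, & \outp_{\fw_r}(t)&=\lambda_rt+\kappa_r,\\
\inp_{\bk_r}(t)&=\lambda_rt+\kappa_r, & \outp_{\bk_r}(t)&=qt+r+1.
\end{align*}
So $\fw_r$ leads from $j$ to $g(j)$, and $\bk_r$ leads from $g(j)$ to $j+1$. Fix an integer $m$ larger than all the slopes $q,\lambda_r$, and a prime $M>2m^2$.

\begin{definition}[Log]
A \emph{log} is a word $a^{k_0}\tau_1a^{k_1}\cdots\tau_sa^{k_s}\stp$, with markers $\tau_i$ and \emph{block} lengths $k_i\geq1$, such that $M$ divides $k_s$ and each \emph{step} $i\in\{1,\dots,s\}$ has an integer \emph{parameter} $t_i\geq0$ with
\[
k_{i-1}=\inp_{\tau_i}(t_i),\qquad k_i\equiv\outp_{\tau_i}(t_i)\pmod{mM}.
\]
Step $i$ is \emph{exact} if $k_i=\outp_{\tau_i}(t_i)$. We require every step with parameter $0$ to be exact.
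\end{definition}

Logs form a regular language, and they have two properties.
\begin{description}
\item[(P1)] A prefix $p$ that ends with a marker determines the length of the next block modulo $m$. We call this residue $\varepsilon(p)$.
\item[(P2)] The part of a log to the right of a block determines the length of that block modulo $M$. This holds because $M\mid k_s$ and all slopes are invertible modulo $M$.
\end{description}

We define four regular sets of reduced words in $F(\Sigma)$.
\begin{itemize}
\item $U_x$ consists of the logs with $k_0=x$ and $k_1=g(x)$ for which there is an $h\geq1$ such that $\tau_1,\dots,\tau_h$ are $\fw$-markers, $k_h=1$, and $\tau_{h+1}\cdots\tau_s$ is a product of pairs $\fw_r\bk_r$. The steps after step $h$ form the \emph{table}.
\item $K$ consists of the words $p'a^dp^{-1}$ in which $p,p'$ are prefixes of logs that end with a marker, $1\le d\le m$, and $\varepsilon(p')\equiv\varepsilon(p)+d\pmod m$.
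\item $L$ consists of certain words $\eta'^{-1}\eta$ in which $\eta,\eta'$ are nonempty suffixes of logs with different first letters. The \emph{gap} of such a word is the total number of leading $a$'s of $\eta$ and $\eta'$. The word belongs to $L$ if
\begin{description}
\item[(L1)] its gap exceeds $m^2$ and is not divisible by $m$, or
\item[(L2)] $\eta=\stp$ and $\eta'\in a^*\fw_r\Sigma^*$ for some $r$.
\end{description}
\item $J$ consists of the nonempty reduced words in $(\Sigma^{-1})^*\Sigma^*(\Sigma^{-1})^*\Sigma^*$ that are not in $L$.
\end{itemize}
Only $U_x$ depends on $x$.

\begin{lemma}
\label{lem:sound}
If $u\in U_x$ and $u^{-1}Ku\subseteq J$, then $x\in H$.
\end{lemma}
\begin{proof}
We first show that exactness propagates. Let steps $i,i'\geq2$ have the same marker $\tau$, with $t_{i'}=t_i+1$, and let step $i$ be exact. Let $d$ and $e$ be the slopes of $\inp_\tau$ and $\outp_\tau$, and let $p,p'$ be the prefixes of $u$ ending with $\tau_{i-1},\tau_{i'-1}$. Then $v=p'a^dp^{-1}\in K$, and $u^{-1}vu=w'^{-1}w$ for the suffixes
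\[
w=a^{k_{i-1}}\tau a^{k_i}\cdots,\qquad w'=a^{k_{i-1}}\tau a^{k_{i'}}\cdots
\]
of $u$. We have $k_{i'}-k_i\equiv e\pmod{mM}$ and $0<e<m$. So the reduced form of $w'^{-1}w$ has gap $|k_{i'}-k_i|$, which is not divisible by $m$. As (L1) fails, the gap is at most $m^2$. Since $M>2m^2$, we get $k_{i'}-k_i=e$, and step $i'$ is exact.

The table starts with a block of length $1$. Suppose it is exact up to a block of length $j=qt+r$ that precedes an $\fw$-marker. That marker is $\fw_r$, with parameter $t$. The step is exact, either because $t=0$ or by propagation from the earlier table step with input $j-q$. The next step has marker $\bk_r$ and parameter $t$, and it is exact for the same reason. By induction the table reads $1,g(1),2,g(2),\dots,N$, where $N=k_s$.

Step $1$ is exact by the definition of $U_x$. Let $2\le i\le h$, and suppose $k_{i-1}>N$. Choose $d\in\{1,\dots,m\}$ congruent to $k_{i-1}-N$ modulo $m$, so that $d\le k_{i-1}-N$. Let $p,p'$ be the prefixes ending with $\tau_s,\tau_{i-1}$. Then $p'a^dp^{-1}\in K$, and its conjugate reduces to $(a^{k_{i-1}-d-N}\tau_i\cdots)^{-1}\stp$, which satisfies (L2). This is a contradiction, so $k_{i-1}\le N$. Hence step $i$ has parameter $0$, or the table has an $\fw$-step with input $k_{i-1}-q$. In both cases step $i$ is exact. Therefore $g^h(x)=k_h=1$.\qed
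\end{proof}

\begin{lemma}
\label{lem:complete}
If $x\in H$, then $u^{-1}Ku\subseteq J$ for some $u\in U_x$.
\end{lemma}
\begin{proof}
Let $g^h(x)=1$, and let $N$ be a multiple of $M$ exceeding $x,g(x),\dots,g^h(x)$. Let $u$ list this orbit and then the table up to $N$, with all steps exact. Take $v=p'a^dp^{-1}\in K$. The element $u^{-1}vu$ is nontrivial and has the sign pattern required by $J$, so we must only show that it is not in $L$.

The words $p,p'$ need not be prefixes of $u$. Removing the longest common prefix from $p$ and $u$ leaves words $\xi$ and $w$. Doing the same for $p'a^d$ and $u$ leaves $\xi'$ and $w'$. Both $w$ and $w'$ contain $\stp$, and
\[
u^{-1}vu=w'^{-1}\xi'\,\xi^{-1}w .
\]

\emph{Case 1: neither $\xi$ nor $\xi'$ is empty.} They end with different letters, so the displayed word is reduced. It has three sign changes and is not in $L$.

\emph{Case 2: only $\xi'$ is empty.} The reduced word is $(\xi w')^{-1}w$. Here $\xi$ ends with a marker, and $w'$ starts with a block of $u$ shortened by $d$. By (P2), $\xi w'$ is not a suffix of a log.

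\emph{Case 3: only $\xi$ is empty.} The reduced word is $w'^{-1}(\xi'w)$, and $w$ starts with a whole block $a^k$ of $u$. If $\xi'$ contains a marker, then $\xi'w$ has this block lengthened by $d$, and by (P2) it is not a suffix of a log. Otherwise $p'$ is a prefix of $u$, followed by a block of length $k'<d$. The gap is then $k+d-k'$, which is divisible by $m$ by (P1), and $\xi'w\neq\stp$. So (L1) and (L2) fail.

\emph{Case 4: both are empty.} Then $w=a^k\tau\cdots$ and $w'=a^{k'-d}\tau'\cdots$, where $k,k'$ are block lengths of $u$, the letters $\tau,\tau'$ differ from $a$, and $k'-d\equiv k\pmod m$.

If $k'-d\neq k$ or $\tau\neq\tau'$, the gap is divisible by $m$, so (L1) fails. Condition (L2) would require $k=N$ and a block of length $k'>N$ before an $\fw$-marker, which $u$ does not have.

Otherwise $k'=k+d$, and $\tau=\tau'$ is the marker of two steps with parameters $t<t'\le t+m$. Both steps are exact, so their outputs differ by a number between $1$ and $m^2$. This number is the gap, so (L1) fails. Condition (L2) would make the step with parameter $t$ the last step of $u$. But the last step has the largest parameter among the steps with its marker.\qed
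\end{proof}

We now remove the restriction $u\in U_x$, pass to two generators, and exclude all maps other than conjugations.

\begin{theorem}
\label{thr:group}
Let $F_2=F(y_1,y_2)$. There are a fixed rational set $D\subseteq F_2$ and rational sets $I_x\subseteq F_2$, computable from $x$, for which the following are equivalent:
\begin{enumerate}
\item[(i)] $x\in H$;
\item[(ii)] $u^{-1}Du\subseteq I_x$ for some $u\in F_2$;
\item[(iii)] $\varphi(D)\subseteq I_x$ for some homomorphism $\varphi:F_2\to F(Y)$, where $Y\supseteq\{y_1,y_2\}$.
\end{enumerate}
Hence, in every free group of finite rank at least two, it is undecidable whether a rational subset has a conjugate, an automorphic image, or an endomorphic image inside another.
\end{theorem}
\begin{proof}
The elements $z_1=y_1^2$, $z_2=y_2^2$, and $z_3=y_1y_2$ form a basis of the subgroup of words of even length. Identify the letters of $\Sigma$ with $z_3^jz_1z_3^{-j}$ for $1\le j\le|\Sigma|$. Then $F_2$ contains the free product $F(\Sigma)*F(z_1,z_2)$. Put
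\[
Z=\{z_1,\ z_2,\ z_1^2,\ z_2^2,\ [z_1,z_2]^3\},\qquad D=K\cup Z,\qquad I_x=J\cup U_x^{-1}ZU_x .
\]
Lemma~\ref{lem:complete} shows that (i) implies (ii), and (ii) implies (iii) trivially.

Assume (iii). Note that $1\notin I_x$, and that the free product normal form of an element of $I_x$ has at most one syllable from $F(z_1,z_2)$. Let $g_i=\varphi(z_i)$ for $i=1,2$. Either $g_i\in J$, or $g_i=u_i^{-1}\zeta_iu_i'$ with $u_i,u_i'\in U_x$ and $\zeta_i\in Z$. In the second case $g_i^2\in I_x$ forces $u_i'=u_i$ and $\zeta_i^2\in Z$, so $\zeta_i\in\{z_1,z_2\}$. Now consider $[g_1,g_2]^3\in I_x$.

Suppose that both $g_i$ lie in $J$. Then $[g_1,g_2]$ is a nontrivial element of $F(\Sigma)$ with exponent sum zero, so its cyclic reduction has letters of both signs. Its cube has at least five sign changes and is not in $J=I_x\cap F(\Sigma)$, a contradiction.

If exactly one $g_i$ lies in $J$, or if neither does and $u_1\neq u_2$, then consecutive letters $\zeta_i^{\pm1}$ in $[g_1,g_2]^3$ are separated by nontrivial elements of $F(\Sigma)$. This gives at least six syllables from $F(z_1,z_2)$, again a contradiction.

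So $g_i=u^{-1}\zeta_iu$ for a single $u\in U_x$, and $[\zeta_1,\zeta_2]^3\in Z$ forces $\zeta_i=z_i$. Square roots in a free group are unique, so $\varphi(y_i)=u^{-1}y_iu$. Thus $u^{-1}Ku\subseteq I_x\cap F(\Sigma)=J$, and Lemma~\ref{lem:sound} gives (i).\qed
\end{proof}

\begin{theorem}
\label{thr:interior}
\MCBD\ is undecidable, even for a fixed planar floor with two obstacles, an interior entrance, two beams, and a fixed deviation.
\end{theorem}
\begin{proof}
Use $D$ and $I_x$ from Theorem~\ref{thr:group}, with unit prices and budget $2$. A deceptive relocation satisfies (iii). Conversely, dragging the interior point $o$ around a loop gives a homeomorphism $f$ of $(S,o)$, and every inner automorphism of $\pi_1(S,o)$ is induced by such an $f$~\cite[Section~4.2]{farb}. The alteration of the relocation $f^{-1}(\alpha)$ is that inner automorphism. So (ii) yields a deceptive relocation.\qed
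\end{proof}

\section{Beam Relocation Verification}
\label{sec:verif}

In this section and the next, the entrance is on a wall. We describe a relocation by a long sequence of small triangulations, and show that deception can be verified one triangulation at a time.

\begin{definition}[Mesh]
\label{def:mesh}
A \emph{mesh} is a finite complex of vertices, edges, and triangles from which $S$ is obtained by attaching a collar. Loops, parallel edges, and edges in no triangle are allowed. The entrance is joined across the collar to a vertex, with which we identify it. Edges and triangles carry Euclidean coordinates such that
\begin{enumerate}
\item triangles are positively oriented, and the coordinates of incident edges and triangles differ by translations and half-turns;
\item no edge is horizontal or vertical, and each triangle has a side of positive slope and a side of negative slope;
\item the total angle at each vertex surrounded by triangles is at least $2\pi$.
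\end{enumerate}
\end{definition}

A \emph{leaf} is a horizontal or vertical line in the mesh, continued as far as possible, that meets no vertex. On an edge in no triangle it is a single point. A leaf of finite length extends across the collar to an arc from wall to wall. A mesh \emph{draws} $(\alpha,\beta)$ if, after an isotopy of each layout that avoids $o$, the beams of $\alpha$ are vertical leaves and those of $\beta$ are horizontal leaves.

The \emph{width} and \emph{height} of an edge are the lengths of its projections on the axes. By condition~2, each triangle has one \emph{steep} corner, which contains a vertical direction, one \emph{flat} corner, which contains a horizontal direction, and one \emph{oblique} corner, which contains neither. The steep corner is the highest or the lowest one, and it is opposite the widest side. The flat corner is opposite the tallest side. In a triangle $prq$ we therefore have the following equalities of words:
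\begin{equation}
\label{eq:triangle}
\begin{aligned}
\alpha(pq)&=\alpha(pr)\,\alpha(rq)&&\text{if the corner at $r$ is steep},\\
\beta(pq)&=\beta(pr)\,\beta(rq)&&\text{if the corner at $r$ is flat}.
\end{aligned}
\end{equation}
Widths add in the first case, and heights add in the second.

Suppose an edge $v_Lv_R$ is the widest side of the triangles on both sides of it. These form a convex quadrilateral with distinct leftmost, top, rightmost, and bottom corners $v_L,v_T,v_R,v_B$. A \emph{forward flip} replaces the diagonal $v_Lv_R$ by $v_Tv_B$. The result is a mesh unless $v_Tv_B$ is vertical, and the new edge is the tallest side of both new triangles. A \emph{backward flip} is the same operation with the axes exchanged.

\begin{definition}[Sweep]
A \emph{sweep} is a sequence of meshes $\Delta_0,\dots,\Delta_T$, each obtained from the previous one by a forward flip, such that no edge of $\Delta_0$ is the tallest side of two triangles and no edge of $\Delta_T$ is the widest side of two triangles. An \emph{edge of the sweep} is an edge of any $\Delta_t$.
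\end{definition}

All meshes of a sweep subdivide the same space and have the same vertices and leaves. By condition~3 this space is nonpositively curved. Its universal cover is therefore CAT(0), so geodesics in the cover are unique and every locally shortest path is a geodesic~\cite[Chapters~II.1, II.4, II.5]{bridson}.

\begin{lemma}
\label{lem:exists}
If the entrance is on a wall, any two layouts $\alpha,\beta$ are drawn by a sweep whose meshes have at most $8n$ vertices and $27n$ edges.
\end{lemma}
\begin{proof}
Put $\beta$ in general position with respect to $\alpha$. Call the regions into which the two layouts cut $S$ \emph{cells}; they are disks. Whenever a cell away from the walls has only two sides, push $\beta$ across it to remove two crossings. This isotopy avoids $o$, because $o$ is on a wall. In the end, each cell away from the walls has at least four sides, which belong alternately to $\alpha$ and $\beta$.

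Form the dual complex. It has a vertex in each cell, a horizontal unit edge across each segment of $\alpha$, a vertical unit edge across each segment of $\beta$, and a unit square around each crossing. Attaching a collar to it gives $S$, and it satisfies conditions~1 and~3. Each beam of $\alpha$ runs along a column of squares, and each beam of $\beta$ along a row. A row or column may be a single edge.

Mark the vertices of the cells that touch a wall or have at least six sides. Every other vertex is surrounded by four squares. At most $4n$ cells touch a wall. The horizontal edges form a tree, since they are dual to disjoint chords of the disk cut out by $\beta$. A cell with $2k$ sides away from the walls has degree $k\geq2$ in this tree. So the tree has at most $4n$ vertices of degree one, and hence at most $4n$ of degree three or more. Thus at most $8n$ vertices are marked.

Each row with at least one square is a rectangle with marked corners. Triangulate it by joining its lower left corner to every marked point of its top, and its upper right corner to every marked point of its bottom. Forget the unmarked vertices and the vertical edges inside the rows. The complex has Euler characteristic $1-n$, and each edge lies in at most two triangles, so it has at most $3(8n+n-1)$ edges.

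Rotate all coordinates clockwise by a small angle. The horizontal edges get negative slope and all other edges get positive slope, so condition~2 holds. Each beam can be replaced by a nearby leaf in the same row or column. There are only countably many straight segments between vertices, so we can choose the angle so that none is horizontal or vertical. We now have a mesh drawing $(\alpha,\beta)$, and every flip again gives a mesh.

It remains to show that flips in one direction terminate; we then flip backward as long as possible, and afterwards forward. A vertical ray from a vertex misses $\alpha$. Its lift is thus a geodesic in one bounded lift of the disk cut out by $\alpha$, so it has finite length. Count the crossings between all these rays and the interiors of edges. In a forward flip, every vertical chord of the quadrilateral crosses $v_Lv_R$, while the chord from $v_T$ does not cross $v_Tv_B$. So the count decreases. Backward flips are handled in the same way, using $\beta$.\qed
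\end{proof}

\begin{lemma}
\label{lem:ends}
In any sweep, a vertical leaf crosses each edge of $\Delta_T$ at most twice, and a horizontal leaf crosses each edge of $\Delta_0$ at most twice. No straight segment between vertices is horizontal or vertical.
\end{lemma}
\begin{proof}
In each triangle, a vertical leaf joins the widest side to a narrower one. In $\Delta_T$ the widths of the crossed edges therefore have no interior local maximum. They strictly decrease and then strictly increase, so each edge occurs at most twice. A vertical ray from a vertex leaves its first triangle through the widest side. In $\Delta_T$ it then enters each later triangle through a narrower side and leaves through the interior of the widest, so it meets no vertex. The horizontal case is symmetric.\qed
\end{proof}

The next lemma is the main step. It removes cancellation from all tours at once, for both layouts.

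\begin{lemma}
\label{lem:paths}
Let a sweep draw $(\alpha,\beta)$. Every tour is homotopic to a path $\pi$ of edges of the sweep such that both $\alpha(\pi)$ and $\beta(\pi)$ are reduced.
\end{lemma}
\begin{proof}
We work in the universal cover. Each leaf is a geodesic of finite length that cuts the cover into two parts. The geodesic between two vertices consists of straight segments between vertices. By Lemma~\ref{lem:ends} and the uniqueness of geodesics, it meets each leaf at most once, and transversally. So it meets exactly the leaves that separate its ends.

We claim that for distinct vertices $p,q$ there is an edge $pw$ of the sweep such that every leaf crossing $pw$ separates $p$ from $q$. Given the claim, the leaves separating $w$ from $q$ are those separating $p$ from $q$, less those crossing $pw$. Their total width and height is smaller by the width and height of $pw$, an amount bounded away from zero. Repeating the claim therefore reaches $q$ by an edge path that crosses no leaf twice. For the two ends of a lifted tour, this proves the lemma.

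To prove the claim, let $\gamma$ be the part of the geodesic from $p$ to $q$ up to the next vertex. If $\gamma$ is an edge of the sweep, we are done. Otherwise, in each $\Delta_t$ it starts inside a corner at $p$. A forward flip either leaves a steep corner unchanged or subdivides it, and no part of a steep corner is flat. Hence the corner containing $\gamma$ is oblique in some $\Delta_t$, or steep in $\Delta_T$, or flat in $\Delta_0$. The last case becomes the second when we exchange the axes and reverse the sweep.

In the first two cases, lay out in the plane the chain of triangles of that mesh crossed by $\gamma$. Put $p$ at the origin, and reflect so that $\gamma$ points into the first quadrant. Write $x(\cdot),y(\cdot)$ for the coordinates. Let the first triangle be $puw$, with $u$ to the left of $\gamma$ and $w$ to the right. In both cases $w$ is in the open first quadrant. We show the following.
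\begin{quote}
$(*)$ The segment $\gamma$ reaches a point $p^*$ with $x(p^*)=x(w)$, and every edge it crosses before $p^*$ has its right end in the half-plane $x\geq x(w)$.
\end{quote}

\emph{Oblique corner.} Here $u$ is also in the first quadrant, so $uw$ has negative slope, with $x(u)<x(w)$ and $y(u)>y(w)$. Let $\Omega=\{x<x(w),\ y<y(u)\}$. Exchanging the axes, and $u$ with $w$, if necessary, we may assume that the ray along $\gamma$ leaves $\Omega$ at a point $p^*$ with $x(p^*)=x(w)$. We show by induction that each edge $u'w'$ crossed by $\gamma$ inside $\Omega$ has $y(u')\geq y(u)$ at its left end and $x(w')\geq x(w)$ at its right end. This holds for $uw$. Such an edge has negative slope, since it meets $\Omega$, and the third vertex $z$ of the next triangle lies above its line. If $z$ were in $\Omega$, all three sides of that triangle would have negative slope. So $z\notin\Omega$, and $\gamma$ does not end inside $\Omega$. If $\gamma$ next crosses $u'z$ inside $\Omega$, then $y(z)<y(u)$, and hence $x(z)\geq x(w)$. If it next crosses $zw'$ inside $\Omega$, then $x(z)<x(w)$, and hence $y(z)\geq y(u)$. This proves $(*)$.

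\emph{Steep corner in $\Delta_T$.} Here $x(u)<0$, and $uw$ is the widest side of $puw$. We show by induction that each edge $u'w'$ crossed by $\gamma$ in the strip $0<x<x(w)$ has $x(u')<0$ and $x(w')\geq x(w)$, and is the widest side of the triangle just left. Such an edge is not the widest side of the next triangle, so the third vertex $z$ has $x(z)<x(u')$ or $x(z)>x(w')$. Thus $\gamma$ does not end in the strip, and inside the strip it can leave this triangle only through the widest side. That side again has the stated properties, which proves $(*)$.

Join $w$ to $p^*$ through the successive right ends of the crossed edges. By $(*)$ this path stays in $x\geq x(w)$. Together with $pw$ and the part $pp^*$ of $\gamma$, it bounds a disk in the chain of triangles. A leaf crossing $pw$ enters this disk going up or going left, at a point with $x<x(w)$. It can leave only through $pp^*$. So it meets $\gamma$ and separates $p$ from $q$, as claimed.\qed
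\end{proof}

Let $\mathcal N_1$ be an NFA for the reduced words of $D$, and let $\mathcal N_2$ be an NFA for the reduced words outside $I$. Both have polynomial size, by Benois' theorem and because $I$ is given by a DFA. Let $Q_1,Q_2$ be their state sets, and let $\mu_i(w)$ be the Boolean transition matrix of a word $w$ in $\mathcal N_i$. Each oriented edge $e$ of a sweep has two matrices,
\[
M_1(e)=\mu_1(\alpha(e)),\qquad M_2(e)=\mu_2(\beta(e)).
\]

\begin{definition}[Safe set]
Let $V$ be the vertex set. A set $R\subseteq V\times Q_1\times Q_2$ is \emph{safe} if it contains every $(o,s_1,s_2)$ with both states initial, and no $(o,s_1,s_2)$ with both states accepting. It is \emph{closed} under an oriented edge $e$ from $p$ to $p'$ if $(p,s_1,s_2)\in R$ and $M_1(e)_{s_1s_1'}=M_2(e)_{s_2s_2'}=1$ imply $(p',s_1',s_2')\in R$.
\end{definition}

\begin{corollary}
\label{cor:safe}
Let a sweep draw $(\alpha,\beta)$. Then $\beta$ is deceptive iff some safe set is closed under all oriented edges of the sweep.
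\end{corollary}
\begin{proof}
Such a set exists iff no closed path $\pi$ of sweep edges at $o$ has $\alpha(\pi)\in L(\mathcal N_1)$ and $\beta(\pi)\in L(\mathcal N_2)$. A path of this kind is a tour of the deviation that is reported outside $I$. Conversely, Lemma~\ref{lem:paths} turns every such tour into a path of this kind.\qed
\end{proof}

\section{Planning beam relocation attacks}
\label{sec:plan}

The algorithm guesses a sweep one mesh at a time. It forgets the coordinates and the words on the edges, and keeps only the following data.

\begin{definition}[Record]
A \emph{record} consists of the following.
\begin{enumerate}
\item A connected complex of at most $8n$ named vertices, at most $27n$ edges, and triangles, with the cyclic order of edges at each vertex and the place where $o$ is attached. This determines a surface with an entrance on a wall.
\item A sign on each edge, such that each triangle has both signs. A corner is called steep if its sides, in counterclockwise order, have signs $+,-$, and flat if they have signs $-,+$. Each vertex surrounded by triangles must have at least two steep corners.
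\item Boolean matrices $M_1(e),M_2(e)$ for each oriented edge that satisfy~\eqref{eq:triangle} with $M_1,M_2$ in place of $\alpha,\beta$.
\item A safe set that is closed under all oriented edges of the complex.
\end{enumerate}
\end{definition}

A \emph{move} between two records flips an edge that is opposite steep corners on both sides. The new edge may have either sign. The vertices, the safe set, and the signs and matrices of all other edges stay the same.

A record is \emph{initial} if no edge is opposite two flat corners, and there are positive heights, adding as in~\eqref{eq:triangle}, and a layout $\beta$ of horizontal leaves with $M_2(e)=\mu_2(\beta(e))$ for all $e$. Note that the heights alone determine how horizontal leaves cross the triangles. Symmetrically, a record is \emph{final} if no edge is opposite two steep corners, and there are positive widths and a layout $\alpha'$ of vertical leaves with $M_1(e)=\mu_1(\alpha'(e))$ for all $e$. In a final record we also require $\alpha'$ to have the type of the installed layout $\alpha$.

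\begin{lemma}
\label{lem:records}
A deceptive relocation exists iff some sequence of moves leads from an initial record to a final record.
\end{lemma}
\begin{proof}
($\Rightarrow$) Take the sweep of Lemma~\ref{lem:exists} and the safe set of Corollary~\ref{cor:safe}, and give each edge the sign of its slope. The total angle at a vertex surrounded by triangles is $\pi$ times its number of steep corners, so the meshes give records as required.

($\Leftarrow$) We rebuild the geometry. Take the heights of the initial record and propagate them forward. The four sides of a flipped quadrilateral have alternating signs. Suppose the old diagonal $v_Lv_R$ is positive; the other case is its mirror image. Then the old flat corners are at $v_R$ in the upper triangle and at $v_L$ in the lower one. Writing $|e|$ for height, we get
\[
|v_Bv_L|+|v_Lv_T|=|v_Bv_L|+|v_Lv_R|+|v_Rv_T|=|v_Bv_R|+|v_Rv_T| .
\]
Giving $v_Bv_T$ this height satisfies the equations of both new triangles. In the same way, propagate the widths of the final record backward. Every edge of every record now has a sign, a positive width, and a positive height.

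These data determine Euclidean triangles. If the two sides of equal sign are positive, place their common corner at the origin, and the other end of each side at the point given by its width and height. The additive equations say that the third side has negative slope and the prescribed width and height. Two negative sides give the mirror image. The vector of each edge is determined up to a half-turn, so the triangles glue as in condition~1 of Definition~\ref{def:mesh}. The count of steep corners gives condition~3. The quadrilateral of a move has the same four side vectors before and after it, so the move is a forward flip. The records thus form a sweep.

This sweep draws the layout $\alpha'$ of the final record and the layout $\beta$ of the initial record. By~\eqref{eq:triangle}, the equality $M_2(e)=\mu_2(\beta(e))$ propagates forward to every edge, and $M_1(e)=\mu_1(\alpha'(e))$ propagates backward. Since $\alpha'$ has the type of $\alpha$, a homeomorphism identifies the surface, its entrance, and $\alpha'$ with $(S,o,\alpha)$. Corollary~\ref{cor:safe} shows that $\beta$ is deceptive.\qed
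\end{proof}

\begin{theorem}
\label{thr:wall}
For an entrance on a wall, \MCBD\ is in \textup{PSPACE}, with the environment, the deviation NFA, and the itinerary DFA all part of the input. The minimum cost can be computed in polynomial space, and an optimal relocation can be constructed if one exists.
\end{theorem}
\begin{proof}
Records have polynomial size, and records and moves can be checked in polynomial time. To check that a record is initial, guess the edges crossed by the $n$ beams and the order of the crossings on each edge. By the proof of Lemma~\ref{lem:ends}, each beam crosses each edge at most twice, so the guess has polynomial size. The existence of heights and leaf positions realizing it is a system of linear equations and strict inequalities. We then check that the beams cut the surface into a disk, and compare the matrices. Final records are checked in the same way, reading off the type from the disk. So the condition of Lemma~\ref{lem:records} can be tested in nondeterministic polynomial space, which equals PSPACE~\cite{savitch}.

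The same search handles several requirements $A(D_j)\subseteq I_j$ at once: a record keeps one pair of matrices per edge, and one safe set, for each requirement. To respect the budget, guess a set of sensors whose prices sum to at most $l$, and add the requirement $A(\{y\})\subseteq\{y\}$ for every other sensor $y$. Trying all sets gives the minimum cost. The proof of Lemma~\ref{lem:records} constructs the relocation from the sequence of moves.\qed
\end{proof}

\section{Case Study}
\label{sec:case}

We apply the theorems to three other attackers, all with the entrance on a wall. The first moves no beam. It reprograms one sensor $y$ to emit a fixed word $w$ in place of $y$, and $w^{-1}$ in place of $y^{-1}$.

\begin{corollary}
On a fixed floor with three beams and a fixed deviation, it is undecidable whether a given sensor can be reprogrammed deceptively.
\end{corollary}
\begin{proof}
Use the deviation $y_3Dy_3^{-1}$ and the itinerary $y_3I_xy_3^{-1}$, with $D,I_x$ from Theorem~\ref{thr:group}. Replacing $y_3$ by $w$ is deceptive iff $u^{-1}Du\subseteq I_x$ for $u=w^{-1}y_3$. Such a $w$ exists if (ii) holds, and only if (iii) holds.\qed
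\end{proof}

The second attacker relocates the beams and also jams one of them, so that its events are erased. Suppression of events is proposed as future work in~\cite{source}.

\begin{corollary}
On a fixed planar floor with three beams and a fixed deviation, it is undecidable whether some relocation is deceptive when a given sensor is jammed.
\end{corollary}
\begin{proof}
Take three obstacles, with $o$ on the outer wall. Let $y_1$ and $y_2$ join the first two obstacles to the third, and let the jammed beam $y_3$ join the third to the outer wall. Use $D$ and $I_x$. A successful attack satisfies (iii) of Theorem~\ref{thr:group}. Conversely, cap the outer wall with a disk to obtain a surface $S^+$. Erasing $y_3$ is the natural map from $\pi_1(S,o)$ to $\pi_1(S^+,o)=F(y_1,y_2)$. Dragging the cap around a loop gives a homeomorphism $f$ of $(S,o)$ that induces any chosen inner automorphism of $\pi_1(S^+,o)$. So if (ii) holds, a relocation $f^{-1}(\alpha)$ succeeds.\qed
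\end{proof}

The third attacker must keep the type of the layout.

\begin{corollary}
For $o$ on a wall, $D$ given by an NFA, and $I$ given by a DFA, it is decidable in polynomial space whether some orientation-preserving homeomorphism of $(S,o)$ sends $D$ into $I$. In particular, it is decidable whether some braid on $n$ strands, under Artin's action on the free group of rank $n$, sends one rational subset into another.
\end{corollary}
\begin{proof}
Two layouts have the same type iff such a homeomorphism carries one to the other. So it suffices to require, in an initial record, that $\beta$ have the type of $\alpha$. For a disk with $n$ obstacles, each joined to the outer wall, and with $o$ on that wall, the induced automorphisms are those of Artin's action~\cite{artin}.\qed
\end{proof}

\section{Conclusion}

We studied offline deception by an attacker who moves beams, against a system that judges tours by their homotopy class. With an interior entrance, no algorithm decides whether an installation is vulnerable, even with two beams. With an entrance on a wall, the minimum cost of an attack is computable in polynomial space, provided the moved beams still cut the environment into a disk and none is jammed.

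We have not proved a matching lower bound for the second result, and we have not implemented the algorithm. Future work can settle its exact complexity, and can ask whether Theorem~\ref{thr:group} remains true with equality in place of inclusion.

\end{document}
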